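# The Sharp Delay-Tail Condition for Stability of a Network of Event-based Systems under Bianchi's Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear plants with nondegenerate Gaussian noise, whose sensors contend for a shared channel when the prediction error exceeds a delay-dependent threshold. Under Bianchi's decoupling assumption, Ramesh, Sandberg and Johansson showed that such a system is mean square stable if the ratio of successive delay probabilities has limit superior below $1/(1+\rho(A)^2)$. Under the same assumption, we show that the best constant in this test is
$$\vartheta(A)=\min_{\ell\ge0}|\lambda_1\cdots\lambda_\ell|^{-2/(\ell+2)},$$
where $\lambda_1,\lambda_2,\dots$ are the unstable eigenvalues of $A$ in order of decreasing modulus. A limit superior below $\vartheta(A)$ gives stability, provided that an event is lost with probability less than $\rho(A)^{-2}$. When $\rho(A)>1$, this proviso is necessary, and a ratio that is eventually at least $\vartheta(A)$ gives instability. For such plants we obtain the exact stability region of the constant-probability policy. If Bianchi's assumption is replaced by a large enough lower bound on the delivery probability, then $\vartheta(A)^{-1/2}$ is the critical growth rate of their thresholds.

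## 1 Introduction

### 1.1 Motivation

When many control loops share a wireless channel, each sensor can relieve the channel by reporting only large prediction errors. These events occur at random times, so access is settled by a Contention Resolution Mechanism (CRM), and some packets are lost. A designer must then decide how rarely a sensor may report without destabilizing its plant.

Ramesh, Sandberg and Johansson [1] address this through the steady state probability $\pi_{(I,d)}$ that the last received packet is $d$ steps old. They decouple the loops with Bianchi's assumption [3]. Their main result [1, Theorem 3.1] is that
$$\limsup_{d\to\infty}\frac{\pi_{(I,d+1)}}{\pi_{(I,d)}}<\frac1{1+\rho(A)^2}$$
implies mean square stability, where $\rho(A)$ is the spectral radius of the plant matrix. For policies with a constant event probability they raise the constant to $\rho(A)^{-2}$ [1, Theorem 4.1].

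Both results compare the loop with one whose packets are dropped regardless of the state. However, a long delay can have two causes. Either the error is large and the channel keeps failing, or the error is small and the sensor stays silent. The comparison treats both as the first. We ask what the stability condition becomes when the two are told apart.

### 1.2 Main Contributions

The first contribution is the sharp form of the above test, for Gaussian noise with positive definite covariance and under Bianchi's assumption (Theorem 3.1). The spectral radius constrains the probability of losing an event, which must be less than $\rho(A)^{-2}$. Given this, the delay ratio need only have limit superior below $\vartheta(A)$. For an unstable scalar plant, $\vartheta(A)=|A|^{-2/3}$. The theorem covers every matrix $A$ and needs no regularity of the thresholds. For $\rho(A)>1$, a converse shows that neither constant can be increased.

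The second contribution concerns design for plants with $\rho(A)>1$. In the same model, we give a necessary and sufficient stability condition for the constant-probability policy, including the boundary case (Theorem 4.1). In one example the number of loops that can be certified rises from 19 to 56, and 56 is exact for this policy. We also give a result on threshold growth that uses only a lower bound on the delivery probability, and so applies to the coupled network (Theorem 4.3).

### 1.3 Related Work

The Markov model used here is developed in [1], [2]. The closest later result that we know is by Balaghiinaloo, Antunes, Mamduhi and Hirche [4]. They design a scheduler with random thresholds and a prescribed triggering probability for a contention-based network. It is stable when the probability of no reception in a step is below $\rho(A)^{-2}$ [4, Lemma 1 and Remark 1]. This constant is familiar from estimation with state-independent losses [5], which has been extended to Markov channels [6]. Event-triggered stabilization of a scalar plant under packet drops, with a different trigger, is studied in [7]. We know of no earlier delay-ratio test for threshold policies on a lossy channel with a constant above $\rho(A)^{-2}$.

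It is well known that silence and timing carry information [8], [9]. In particular, for the scheduler of [4], a non-event of probability $1-p$ shrinks the error covariance by the factor $(1-p)^{2/n}$, as long as no collision has occurred. The same effect lies behind our exponent. We have to follow it through collisions, with non-Gaussian errors and unequal eigenvalues.

Our converse adapts the volume argument on groups of unstable modes from data-rate theorems [10], [11]. Symmetry and unimodality of the error density are used, together with majorization, in [12], [13] and [1]. We obtain a multivariate form of these properties from Prékopa's theorem [14].

### 1.4 Outline

Section 2 sets up the model. Section 3 states and proves the main theorem, and Section 4 applies it to policy design. Sections 5 and 6 contain examples and conclusions. The appendix deals with the initial state.

## 2 Problem Formulation

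We use the model of [1], with $M$ control systems on one channel. Each statement applies to each system, so we omit the system index where possible. We write $|\cdot|$ for the Euclidean norm and $\rho=\rho(A)$. The letters $c$ and $C$ denote positive constants that do not depend on time or delay, and may change from line to line.

### 2.1 Closed-loop System Model

**Plant:** The state $x_k\in\mathbb R^n$ obeys
$$x_{k+1}=Ax_k+Bu_k+w_k. \tag{1}$$
The $w_k$ are i.i.d. zero-mean Gaussian vectors with covariance $\Sigma\succ0$ and density $\phi$. The initial state is independent of the noise, and $\mathbf E|x_0|^2<\infty$.

**Scheduler:** Let $\delta_k\in\{0,1\}$ indicate a reception at time $k$. Let $\tau_k$ be the last reception time up to $k$, with $\tau_k=-1$ if there is none. The prediction is $\bar x_k=A\hat x_{k-1}+Bu_{k-1}$, with $\bar x_0=0$. Given thresholds $0<\Delta_d<\infty$, the event indicator is
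$$\gamma_k=\mathbf 1\{|x_k-\bar x_k|>\Delta_d\},\qquad d=k-\tau_{k-1}. \tag{2}$$

**CRM:** An event is transmitted with persistence probability $p_\alpha$, and is received if the channel is free. Thus $\delta_k\le\gamma_k$.

**Observer and controller:** With a gain $L$ such that $\rho(A-BL)<1$,
$$\hat x_k=\delta_kx_k+(1-\delta_k)\bar x_k,\qquad u_k=-L\hat x_k. \tag{3}$$
The estimation error is $e_k=x_k-\hat x_k$.

**Definition 2.1.** The system is *Lyapunov mean square stable*, or *stable* for short, if $\sup_k\mathbf E|x_k|^2<\infty$.

This boundedness property is the one analyzed in [1]. Since $x_{k+1}=(A-BL)x_k+BLe_k+w_k$, the system is stable whenever $\sup_k\mathbf E|e_k|^2<\infty$.

### 2.2 Network Interaction Model

**Assumption 2.1 (Bianchi's Assumption).** We have $\delta_k=\gamma_k\xi_k$, where the $\xi_k$ are i.i.d. Bernoulli variables, independent of $x_0$ and the noise. Their mean is $s=p_\alpha q\in(0,1]$, where $q$ is the probability of a free channel.

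We write $\beta=1-s$ for the probability that an event is lost. The other loops enter only through $q$. Our results hold for any value of $q$, so they also cover the model with retransmissions in [1].

The prediction error restarts after every reception. To describe one cycle, let $W_1,W_2,\dots$ be independent with density $\phi$, and set
$$X_0=0,\qquad X_d=AX_{d-1}+W_d, \tag{4}$$
$$\psi_d(x)=\beta+s\,\mathbf 1\{|x|\le\Delta_d\},\qquad \omega_d=\prod_{i=1}^d\psi_i(X_i),\qquad\omega_0=1. \tag{5}$$
Given the noise, $\omega_d$ is the probability of no reception in the first $d$ steps of the cycle. Define
$$m_d=\mathbf E\,\omega_d>0,\qquad V_d=\mathbf E\big[|X_d|^2\omega_d\big]. \tag{6}$$

Let $\nu_d^-$ and $\nu_d$ be the laws of $X_d$ under the weights $\omega_{d-1}/m_{d-1}$ and $\omega_d/m_d$, respectively. The event probability at delay $d$ is $p_{\gamma,d}=\nu_d^-(|x|>\Delta_d)$, and
$$\theta_d:=\frac{m_d}{m_{d-1}}=1-s\,p_{\gamma,d}\in(\beta,1),\qquad \nu_d(dx)=\frac{\psi_d(x)}{\theta_d}\,\nu_d^-(dx). \tag{7}$$
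If $Y\sim\nu_d$ is independent of $W_{d+1}$, then $AY+W_{d+1}\sim\nu^-_{d+1}$. In particular, each $\nu_d^-$ has a positive density.

The mean cycle length is $\sum_{d\ge0}m_d$. When it is finite, a steady state exists, with idle state probabilities $\pi_{(I,d)}=m_d/\sum_im_i$. Hence
$$\pi_{(I,d+1)}/\pi_{(I,d)}=\theta_{d+1}.$$
We read this ratio as $\theta_{d+1}$ even when a steady state is not known in advance to exist.

The cycle before the first reception starts from $X_1'=x_0$ in place of $X_1=W_1$. We mark its quantities with a prime.

**Lemma 2.1.** *Under Assumption 2.1,*
$$\mathbf E|e_k|^2=V'_{k+1}+\sum_{d=0}^k\mathbf P(\delta_{k-d}=1)V_d, \tag{8}$$
$$\mathbf E|x_k|^2\ge\sum_{d=0}^k\mathbf P(\delta_{k-d}=1)V_d. \tag{9}$$

**Proof.** Partition according to the value of $\tau_k$. On $\{\tau_k=k-d\}$ with $d\le k$, we have $e_k=X_d$, where $W_i=w_{k-d+i-1}$. These noise terms and the later channel variables are independent of $(x_{k-d},\delta_{k-d})$. The event $\{\tau_k=-1\}$ contributes $V'_{k+1}$. This gives (8).

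On $\{\tau_k=k-d\}$ we also have $x_k=(A-BL)^dx_{k-d}+X_d$. The cross term in the second moment vanishes, because $\mathbf E[X_d\omega_d]=0$ by symmetry. This gives (9). ∎

## 3 Stability Analysis

Assumption 2.1 is in force throughout this section. We state the main result first and then develop its proof.

### 3.1 Main Result: The Sharp Condition for the Markov Chain

Let $\lambda_1,\dots,\lambda_{n_u}$ be the eigenvalues of $A$ of modulus greater than one, repeated by algebraic multiplicity and ordered by decreasing modulus. Put $\Lambda_0=1$, $\Lambda_\ell=|\lambda_1\cdots\lambda_\ell|$ and
$$\vartheta=\vartheta(A)=\min_{0\le\ell\le n_u}\Lambda_\ell^{-2/(\ell+2)}. \tag{10}$$

**Theorem 3.1.** *Consider any system (1)–(3) in the network, and let Assumption 2.1 hold.*

*(a) The system is stable if*
$$(1-p_\alpha q)\,\rho(A)^2<1 \tag{11}$$
*and*
$$\limsup_{d\to\infty}\frac{\pi_{(I,d+1)}}{\pi_{(I,d)}}<\vartheta(A). \tag{12}$$

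*(b) If $\rho(A)>1$ and the system is stable, then a steady state exists, (11) holds, and $\pi_{(I,d)}/\vartheta(A)^d\to0$. In particular, if $\rho(A)>1$ and the ratio in (12) is at least $\vartheta(A)$ for all large $d$, the system is not stable.*

The proof is in Section 3.6.

**Remark 3.1 (Comparison with Earlier Conditions).** For $\rho>1$,
$$\frac1{1+\rho^2}<\frac1{\rho^2}<\rho^{-2n/(n+2)}\le\vartheta(A)\le\rho^{-2/3}.$$
For $\rho\le1$, we have $\vartheta(A)=1$. Since $\theta_d>\beta$, the hypotheses of Theorems 3.1 and 4.1 of [1] each imply (11) as well as (12). Part (a) therefore contains both results in the present model.

**Remark 3.2 (Origin of the Exponent).** In $d$ steps, the $\ell$ fastest modes spread the error over a volume of order $\Lambda_\ell^d$. The central part of probability $m_d$ has radius about $(m_d\Lambda_\ell^d)^{1/\ell}$ at best. It thus contributes at least about $m_d^{1+2/\ell}\Lambda_\ell^{2d/\ell}$ to the variance. This stays bounded exactly when $m_d=O(\Lambda_\ell^{-2d/(\ell+2)})$.

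Section 3.2 makes this lower bound precise. The upper bound takes more work, because collisions let some large errors survive. We first bound a low quantile of the error, and then show that this quantile controls the variance.

### 3.2 A Lower Bound for the Variance

**Lemma 3.2.** *Let $1\le\ell\le n_u$. For all $d\ge1$, $y\in\mathbb R^n$ and $R>0$,*
$$\mathbf P(|X_d+y|\le R)\le CR^\ell\Lambda_\ell^{-d}. \tag{13}$$
*Moreover, for every random variable $\omega$ with values in $[0,1]$,*
$$\mathbf E\big[|X_d|^2\omega\big]\ge c\,(\mathbf E\,\omega)^{1+2/\ell}\Lambda_\ell^{2d/\ell}. \tag{14}$$
*The constants depend only on $A$ and $\Sigma$.*

**Proof.** The covariance of $X_d$ is at least $\lambda_{\min}(\Sigma)A^{d-1}(A^{d-1})^T$. Let the columns of $Q\in\mathbb R^{n\times\ell}$ be the $\ell$ leading left singular vectors of $A^{d-1}$. Weyl's inequality [15] states that the product of the $\ell$ largest singular values of a matrix is at least the product of its $\ell$ largest eigenvalue moduli. Hence
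$$\det\operatorname{Cov}(Q^TX_d)\ge\lambda_{\min}(\Sigma)^\ell\Lambda_\ell^{2(d-1)}.$$
So the Gaussian vector $Q^TX_d$ has density at most $C\Lambda_\ell^{-d}$. The event in (13) confines this vector to a ball of radius $R$ in $\mathbb R^\ell$, which proves (13).

For (14), assume $\mathbf E\,\omega>0$, and choose $R$ so that the right side of (13) equals $\frac12\mathbf E\,\omega$. Then
$$\mathbf E\big[|X_d|^2\omega\big]\ge R^2\big(\mathbf E\,\omega-\mathbf P(|X_d|\le R)\big)\ge\tfrac12R^2\,\mathbf E\,\omega,$$
which is (14). ∎

If $\rho>1$, the minimum in (10) is attained at some $\ell_*\ge1$, and $\Lambda_{\ell_*}=\vartheta^{-(\ell_*+2)/2}$. Then (14) reads
$$\mathbf E\big[|X_d|^2\omega\big]\ge c\,\big(\vartheta^{-d}\,\mathbf E\,\omega\big)^{1+2/\ell_*}. \tag{15}$$
Taking $\ell=1$ and $\omega=1$ in (14) also gives $\mathbf E|X_d|^2\ge c\rho^{2d}$.

### 3.3 Evolution of the Error Distribution

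We use a norm adapted to $A$. Split $\mathbb R^n=\bigoplus_iE_i$ into real invariant subspaces, one for each distinct eigenvalue modulus $r_i$, and let $n_i=\dim E_i$. Given $\varepsilon>0$, choose a norm $\|\cdot\|_i$ on $E_i$ in which $A|_{E_i}$ has operator norm at most $a_i=r_i+\varepsilon$. For $x$ with components $x^{(i)}\in E_i$, put $\|x\|=\max_i\|x^{(i)}\|_i$. After a common rescaling, there is a $K\ge1$ such that
$$|x|\le\|x\|\le K|x|,\qquad\|Ax\|\le a\|x\|,\qquad a:=\rho+\varepsilon. \tag{16}$$

Let $\sigma^2=\mathbf E\|W_1\|^2$ and
$$J(\mu)=\prod_i\min\{1,\mu/a_i\}^{n_i}.$$
Then $J(a)=1$. For fixed $\mu\ge1$,
$$\lim_{\varepsilon\to0}J(\mu)=\prod_{i=1}^{n_u}\min\{1,\mu/|\lambda_i|\}=\min_{0\le\ell\le n_u}\frac{\mu^\ell}{\Lambda_\ell}. \tag{17}$$

**Definition 3.1.** A finite measure on $\mathbb R^n$ is *unimodal* if its density is a finite sum of even log-concave functions.

We use Prékopa's theorem [14], which states that integrating a log-concave function over some of its variables gives a log-concave function of the others. We also use the fact that an even log-concave function $h$ satisfies $h(tx)\ge h(x)$ for $0\le t\le1$. This holds because $tx$ lies between $x$ and $-x$.

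**Lemma 3.3.** *The measures $\nu_d^-$ and $\nu_d$ are unimodal for $d\ge1$. Every unimodal measure $\nu$ satisfies, for $b,\mu>0$ and $t\ge1$,*
$$\nu(\|x\|\le tb)\le t^n\,\nu(\|x\|\le b), \tag{18}$$
$$\nu(\|Ax\|\le\mu b)\ge J(\mu)\,\nu(\|x\|\le b). \tag{19}$$

**Proof.** The joint density of $(X_1,\dots,X_d)$ is even and log-concave. Expanding the product in (5) writes $\omega_{d-1}$ and $\omega_d$ as nonnegative combinations of indicators of symmetric convex sets. Integrating out the first $d-1$ variables in each term proves the first claim.

Next we show that, for any $t_i\in(0,1]$,
$$\nu\big(\|x^{(i)}\|_i\le t_ib\text{ for all }i\big)\ge\Big(\prod_it_i^{n_i}\Big)\nu(\|x\|\le b). \tag{20}$$
It suffices to treat one even log-concave density and to shrink one block at a time. Fix $i$, and integrate the density over centered balls in all the other blocks. The result is an even log-concave function $h$ on $E_i$. For a centered ball $D\subset E_i$,
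$$\int_{t_iD}h=t_i^{n_i}\int_Dh(t_iy)\,dy\ge t_i^{n_i}\int_Dh.$$
This proves (20). Taking $t_i=1/t$, with $tb$ in place of $b$, gives (18). Taking $t_i=\min\{1,\mu/a_i\}$ gives (19). ∎

Write $F_d(b)=\nu_d(\|x\|\le b)$ and $F_d^-(b)=\nu_d^-(\|x\|\le b)$. By (19), independence of the new noise and Chebyshev's inequality,
$$F^-_{d+1}(\mu b+w)\ge J(\mu)\Big(1-\frac{\sigma^2}{w^2}\Big)F_d(b),\qquad w\ge\sigma. \tag{21}$$

We also need two recursions for $U_d=\big(\mathbf E[\|X_d\|^2\omega_{d-1}]\big)^{1/2}$. Minkowski's inequality gives
$$U_{d+1}\le a\big(\mathbf E[\|X_d\|^2\omega_d]\big)^{1/2}+\sigma\sqrt{m_d}.$$
Using first $\psi_d\le1$ and then $\psi_d(x)\le\beta+\mathbf 1\{|x|\le\Delta_d\}$, we get
$$U_{d+1}\le aU_d+\sigma\sqrt{m_{d-1}}, \tag{22}$$
$$U_{d+1}\le a\sqrt\beta\,U_d+(aK\Delta_d+\sigma)\sqrt{m_{d-1}}. \tag{23}$$
These two bounds do not use unimodality, so they hold for the first cycle as well.

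### 3.4 An Upper Bound for a Low Quantile

In this subsection and the next, suppose that $\theta_d\le\theta<1$ for all $d\ge d_0$. Thus $m_d\le C\theta^d$. Define
$$Z(\theta)=\max\Big\{\beta\rho^2,\ \theta,\ \max_{1\le\ell\le n_u}\big(\theta^{\ell+2}\Lambda_\ell^2\big)^{1/\ell}\Big\},$$
where the last term is omitted if $n_u=0$. Fix any $z>Z(\theta)$. We choose three parameters in turn.

1. We have $\sqrt{z/\theta}>1$ and $(z/\theta)^{\ell/2}>\theta\Lambda_\ell$ for $0\le\ell\le n_u$. Choose $\mu\in(1,\sqrt{z/\theta})$ such that $\mu^\ell>\theta\Lambda_\ell$ for all these $\ell$.
2. Using (17), choose $\varepsilon$ so small that $J(\mu)\ge\theta$ and $a^2\beta<z$. This fixes the norm and $K$.
3. Choose $f\in(0,K^{-n})$ so small that $a^2(\beta+K^nf)<z$.

With these choices,
$$z_1:=\max\{\mu^2\theta,\ a^2(\beta+K^nf)\}<z. \tag{24}$$

Let $f_d=f\,(d+1)/(2d)$. Then $f/2<f_d\le f$ and $f_{d+1}/f_d=1-(d+1)^{-2}$. Since $\nu_d^-$ has a positive density, there is a unique $b_d>0$ with
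$$F_d^-(b_d)=f_d.$$

**Lemma 3.4.** *We have $b_d^2\,m_{d-1}\le Cz^d$.*

**Proof.** We claim that, for each $d\ge d_0$, there is a $\mu_d\in\{\mu,a\}$ with
$$b_{d+1}\le\mu_db_d+\sigma(d+1),\qquad\mu_d^2\,\theta_d\le z_1. \tag{25}$$
By (21) with $w=\sigma(d+1)$, the first inequality holds whenever $J(\mu_d)F_d(b_d)\ge f_d$.

*Case 1: $\Delta_d\ge b_d$.* By (16), $\psi_d=1$ on $\{\|x\|\le b_d\}$. Hence $F_d(b_d)=f_d/\theta_d\ge f_d/\theta$. Since $J(\mu)\ge\theta$ and $\mu^2\theta_d\le\mu^2\theta$, (25) holds with $\mu_d=\mu$.

*Case 2: $\Delta_d<b_d$.* Let $q_{\gamma,d}=\nu_d^-(|x|\le\Delta_d)$. By (16) and (18),
$$q_{\gamma,d}\le F_d^-(K\Delta_d)\le K^nF_d^-(\Delta_d)\le K^nf. \tag{26}$$
Thus $\theta_d=\beta+sq_{\gamma,d}\le\beta+K^nf$, and so $a^2\theta_d\le z_1$.

The ball $\{\|x\|\le\Delta_d\}$ lies inside both $\{\|x\|\le b_d\}$ and $\{|x|\le\Delta_d\}$. Using (7), (26) and $K^{-n}\ge f_d$, we obtain
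$$\theta_dF_d(b_d)\ge\beta f_d+sF_d^-(\Delta_d)\ge\beta f_d+sK^{-n}q_{\gamma,d}\ge f_d\,\theta_d.$$
So $F_d(b_d)\ge f_d$. Since $J(a)=1$, (25) holds with $\mu_d=a$.

Now put $y_d=b_d\sqrt{m_{d-1}}$. By (25),
$$y_{d+1}\le\sqrt{z_1}\,y_d+C(d+1)\theta^{d/2}.$$
Both $z_1$ and $\theta$ are less than $z$, so $y_d\le Cz^{d/2}$. ∎

### 3.5 From the Quantile to the Variance

The quantile $b_d$ describes only a small part of the distribution. However, whenever the threshold is well above $b_d$, the conditional probability of this part is multiplied by at least $1/\theta$. This can happen only a bounded number of times in a window. At all other times the threshold is at most a multiple of $1+b_d$, and (23) applies.

**Proposition 3.5.** *In the setting of Section 3.4, $V_d\le U_d^2\le Cz^d$.*

**Proof.** The first inequality follows from (16) and $\omega_d\le\omega_{d-1}$. For the second, let
$$N_0=\big\lceil\log(4/f)/\log(1/\theta)\big\rceil.$$
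Since $a^2\beta<z$, we can fix an integer $N>N_0$ with
$$a^N\beta^{(N-N_0)/2}\le\tfrac12z^{N/2}. \tag{27}$$
Put $w=\sigma\sqrt{2N}$, and fix $d\ge d_0$.

*Step 1: Choice of radii.* For $t\in\{0,\dots,N\}$, consider the radii
$$R_i=K^t(a+1)^i\max\{b_d,w\},\qquad0\le i\le N.$$
For each $i<N$, at most one value of $t$ puts $R_i$ in the open interval $(\Delta_{d+i},K\Delta_{d+i})$. There are $N+1$ values of $t$, so we can fix one for which this happens for no $i<N$.

Call an index $i<N$ *high* if $\Delta_{d+i}\ge R_i$, and *low* otherwise. By the choice of $t$, each low index satisfies $K\Delta_{d+i}\le R_i$.

*Step 2: At most $N_0$ indices are high.* Let $h_i=F^-_{d+i}(R_i)$. Then $h_0\ge f_d>f/2$.

If $i$ is high, then $\psi_{d+i}=1$ on $\{\|x\|\le R_i\}$, and so $F_{d+i}(R_i)\ge h_i/\theta$.

If $i$ is low, then $\|x\|>R_i$ implies $|x|>\Delta_{d+i}$. Hence $\psi_{d+i}=\beta$ outside this ball, and
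$$1-F_{d+i}(R_i)=\frac{\beta}{\theta_{d+i}}(1-h_i)\le1-h_i.$$
So in this case $F_{d+i}(R_i)\ge h_i$.

Since $R_{i+1}\ge aR_i+w$, inequality (21) with $a$ in place of $\mu$ gives
$$h_{i+1}\ge\Big(1-\frac1{2N}\Big)F_{d+i}(R_i).$$
If $H$ indices are high, it follows that
$$1\ge h_N\ge\Big(1-\frac1{2N}\Big)^N\theta^{-H}\,\frac f2\ge\frac f4\,\theta^{-H}.$$
Hence $H\le N_0$.

*Step 3: Contraction over the window.* Apply (22) at the high indices and (23) at the low ones. At least $N-N_0$ indices are low, and each of them satisfies
$$K\Delta_{d+i}\le K^N(a+1)^N\max\{b_d,w\}.$$
The sequence $m_d$ is decreasing, and $N$ does not depend on $d$. Therefore
$$U_{d+N}\le a^N\beta^{(N-N_0)/2}\,U_d+C(1+b_d)\sqrt{m_{d-1}}.$$
By (27), Lemma 3.4 and $m_{d-1}\le Cz^d$,
$$z^{-(d+N)/2}U_{d+N}\le\tfrac12\,z^{-d/2}U_d+C,\qquad d\ge d_0.$$
Every $U_d$ is finite, so the sequence $z^{-d/2}U_d$ is bounded. ∎

### 3.6 Proof of Theorem 3.1

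**Proof of (a).** Choose $\theta$ with $\limsup_d\theta_d<\theta<\vartheta$. By (10) and (11), $Z(\theta)<1$. Fix $z\in(Z(\theta),1)$, with the norm chosen in Section 3.4. Proposition 3.5 gives $\sum_dV_d<\infty$.

It remains to bound the first cycle. For $d\ge d_0$ we have $p_{\gamma,d}\ge1-\theta$, so
$$(1-\theta)\,\Delta_d^2\,m_{d-1}\le p_{\gamma,d}\,\Delta_d^2\,m_{d-1}\le U_d^2\le C.$$
Lemma A.1 gives $m_d'\le Cm_d$. Hence the sequence $(aK\Delta_d+\sigma)\sqrt{m'_{d-1}}$ is bounded. Since $a^2\beta<z<1$, recursion (23) for the first cycle shows that $U_d'$ is bounded, and so is $V'_d$. By (8), $\sup_k\mathbf E|e_k|^2<\infty$, and the system is stable. ∎

**Proof of (b).** Let $S=\sup_k\mathbf E|x_k|^2<\infty$ and $c_1=\mathbf P(\delta_1=1)$. We have $c_1>0$, because $w_0$ has a positive density, the thresholds are finite and $s>0$.

By (9) with $k=d+1$, we get $V_d\le S/c_1$. Then (15) gives $m_d\le C\vartheta^d$. As $\vartheta<1$, a steady state exists.

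Given $\delta_1=1$, the later cycle lengths are i.i.d. with mean $1/\pi_{(I,0)}$. The elementary renewal theorem gives
$$\liminf_{T\to\infty}\frac1T\sum_{k=0}^T\mathbf P(\delta_k=1)\ge c_1\pi_{(I,0)}.$$
Average (9) over $k\le T$, keep the terms with $d\le D$, and let $T\to\infty$. This yields $S\ge c_1\pi_{(I,0)}\sum_{d\le D}V_d$ for every $D$. Hence $V_d\to0$.

Now (15) gives $m_d/\vartheta^d\to0$. Also, $\omega_d\ge\beta^d$ gives $V_d\ge c(\beta\rho^2)^d$, so (11) holds. Finally, if $\theta_d\ge\vartheta$ for all large $d$, then $m_d/\vartheta^d$ is bounded away from zero, and the system cannot be stable. ∎

## 4 Event-Triggering Policy Synthesis

For a given $s$, every sequence of event probabilities in $(0,1)$ is realized by a unique sequence of thresholds. Indeed, $\nu_d^-$ has a positive density and depends only on the earlier thresholds. We apply Theorem 3.1 to the three families of policies proposed in [1], and then turn to the coupled network.

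### 4.1 Constant-Probability Policy

**Theorem 4.1.** *Let Assumption 2.1 hold, let $\rho(A)>1$, and let $p_{\gamma,d}=p_\gamma\in(0,1)$ for all $d$. The system (1)–(3) is stable if and only if*
$$p_\alpha q>1-\rho(A)^{-2}\qquad\text{and}\qquad p_\gamma p_\alpha q>1-\vartheta(A). \tag{28}$$

**Proof.** Here $\theta_d=1-p_\gamma p_\alpha q$ for all $d$, so the inequalities in (28) are (11) and (12). They are sufficient by Theorem 3.1(a). If either fails, Theorem 3.1(b) excludes stability. ∎

Without retransmissions, the model of [1] gives $q^j=\prod_{i\ne j}(1-p_\alpha p_\gamma^i)$ for system $j$. Substituting this in (28), for $1\le j\le M$, describes the stability region of the whole network in that model.

### 4.2 Additive-Probability and Exponential-Probability Policies

In the other two families of [1], the event probabilities converge.

**Corollary 4.2.** *Let Assumption 2.1 hold, let $\rho(A)>1$, and let $p_{\gamma,d}\to p_{\gamma,\infty}$. The system is stable if (11) holds and $p_{\gamma,\infty}p_\alpha q>1-\vartheta(A)$. It is not stable if (11) fails or $p_{\gamma,\infty}p_\alpha q<1-\vartheta(A)$.*

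**Proof.** We have $\theta_d\to1-p_{\gamma,\infty}p_\alpha q$. Apply Theorem 3.1. ∎

The exponentially decreasing policy has $p_{\gamma,\infty}=0$. It therefore never stabilizes a plant with $\rho(A)>1$ in this model.

### 4.3 Threshold Policies without Bianchi's Assumption

Let $\mathcal F_k$ be generated by $x_0$, $w_0,\dots,w_{k-1}$ and $\delta_0,\dots,\delta_{k-1}$. We replace Assumption 2.1 by the following.

**Assumption 4.1.** For each $k$, the noise $(w_k,w_{k+1},\dots)$ is independent of $(\mathcal F_k,\delta_k)$. Moreover, $\delta_k\le\gamma_k$ and $\mathbf P(\delta_k=1\mid\mathcal F_k)\ge s_0\gamma_k$, for a constant $s_0\in(0,1]$.

This holds for the coupled network with independent plants and independent persistence decisions, when $0<p_\alpha<1$. One can take $s_0=p_\alpha(1-p_\alpha)^{M-1}$, since an event is delivered whenever its sensor is the only one permitted to transmit.

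**Theorem 4.3.** *Consider the system (1)–(3) with $\rho(A)>1$, under Assumption 4.1.*

*(a) If $(1-s_0)\rho(A)^2<1$ and $\limsup_d\Delta_d^{1/d}<\vartheta(A)^{-1/2}$, the system is stable.*

*(b) If $\liminf_d\Delta_d^{1/d}>\vartheta(A)^{-1/2}$, the system is not stable.*

**Proof.** (a) Put $\beta_0=1-s_0$, and choose the norm in (16) with $a^2\beta_0<1$. Choose $\mu>1$ with $\mu^2\vartheta<1$ and $\Delta_d\le C\mu^d$.

For $t\ge0$, let $X_d^t$ be the process (4) driven by $w_t,w_{t+1},\dots$. For $t=-1$, let $X_d^t=X_d'$, which is $A^{d-1}x_0$ plus an independent copy of $X_{d-1}$. Let $P_d^t=\mathbf P(|X_d^t|\le\Delta_d)$. By (13) with $\ell=\ell_*$,
$$(1+\Delta_d^2)P^t_d\le C(\mu^2\vartheta)^{d(\ell_*+2)/2}, \tag{29}$$
uniformly in $t\ge-1$.

Let $\chi_d^t=\mathbf 1\{\tau_{t+d}=t\}$ and $U_d^t=\big(\mathbf E[\|X_d^t\|^2\chi^t_{d-1}]\big)^{1/2}$. Assumption 4.1 gives
$$\mathbf E[\chi_d^t\mid\mathcal F_{t+d}]\le\beta_0\chi^t_{d-1}+\mathbf 1\{|X_d^t|\le\Delta_d\}.$$
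Taking expectations, and then arguing as for (23), we get
$$\mathbf E\chi_d^t\le\beta_0\,\mathbf E\chi^t_{d-1}+P_d^t,$$
$$U^t_{d+1}\le a\sqrt{\beta_0}\,U_d^t+aK\Delta_d\sqrt{P_d^t}+\sigma\sqrt{\mathbf E\chi_d^t}.$$
By (29), first $\mathbf E\chi_d^t$ and then $U_d^t$ decay geometrically in $d$, uniformly in $t$. Partitioning according to $\tau_k$ gives
$$\mathbf E|e_k|^2\le\sum_{d\ge1}\sup_t\,(U_d^t)^2<\infty.$$

(b) Choose $\mu>\mu_1>\vartheta^{-1/2}$ and $c_0>0$ such that $\Delta_d\ge c_0\mu^d$ for all $d$. By (10), $\mu_1^\ell/\Lambda_\ell>\vartheta$ for $0\le\ell\le n_u$. By (17), we can choose the norm so that $J(\mu_1)>\vartheta$.

Let $X_d$ be driven by $w_1,w_2,\dots$, and define
$$\mathcal T_d=\{\|X_i\|\le c_0\mu^i\text{ for }1\le i\le d\}.$$
The measure $\mathbf P(\mathcal T_d,\ X_d\in\cdot)$ is unimodal by Prékopa's theorem. Hence (19) gives
$$\mathbf P(\mathcal T_{d+1})\ge J(\mu_1)\,\mathbf P\big(\|W_1\|\le c_0(\mu-\mu_1)\mu^d\big)\,\mathbf P(\mathcal T_d).$$
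The middle factors are positive, and their distances from one are summable by Chebyshev's inequality. Their infinite product is therefore positive, and $\mathbf P(\mathcal T_d)\ge cJ(\mu_1)^d$.

The event $\mathcal T_d$ is symmetric in the noise and independent of $(x_1,\delta_1)$. As before, $\mathbf P(\delta_1=1)>0$. On $\{\delta_1=1\}\cap\mathcal T_d$, the sensor is silent at times $2,\dots,d+1$, so $x_{d+1}=(A-BL)^dx_1+X_d$. By symmetry and (15),
$$\mathbf E|x_{d+1}|^2\ge\mathbf P(\delta_1=1)\,\mathbf E\big[|X_d|^2\mathbf 1_{\mathcal T_d}\big]\ge c\,\big(J(\mu_1)/\vartheta\big)^{d(1+2/\ell_*)}\to\infty.\qquad∎$$

## 5 Examples

**Example 5.1 (Dependence on the Spectrum).** The table compares the constants in the ratio test.

| $A$ | $1/(1+\rho^2)$ | $1/\rho^2$ | $\vartheta(A)$ |
|---|---|---|---|
| $1.5$ | 0.308 | 0.444 | 0.763 |
| $2$ | 0.200 | 0.250 | 0.630 |
| $\operatorname{diag}(2,\,1.1)$ | 0.200 | 0.250 | 0.630 |
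| $\operatorname{diag}(2,\,1.5)$ | 0.200 | 0.250 | 0.577 |
| $\operatorname{diag}(2,\,2)$ | 0.200 | 0.250 | 0.500 |

The sharp constant is thus not a function of the spectral radius alone. For a second-order plant with $\rho>1$, the second eigenvalue matters exactly when its modulus exceeds $\rho^{1/3}$.

**Example 5.2 (Supported Network Size).** Consider $M$ scalar plants with $A=1.01$, under Assumption 2.1. They use a common constant-probability policy and no retransmissions. The reliability satisfies
$$p_\gamma p_\alpha q=p_\gamma p_\alpha(1-p_\gamma p_\alpha)^{M-1}\le g(M):=\frac1M\Big(1-\frac1M\Big)^{M-1}.$$
Equality holds at $p_\gamma p_\alpha=1/M$, and $g$ is decreasing.

- Theorem 3.1 of [1] requires a reliability above $0.50$. Since $g(2)=0.25$, it certifies no network with $M\ge2$.
- Theorem 4.1 of [1] requires a reliability above $1-\rho^{-2}\approx0.01970$. Since $g(19)\approx0.01989$ and $g(20)\approx0.01887$, it certifies up to 19 plants.
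- Condition (28) requires a reliability above $1-\rho^{-2/3}\approx0.006612$. We have $g(56)\approx0.006629$ and $g(57)\approx0.006511$.

For $M=56$, take $p_\alpha=1$ and $p_\gamma=1/56$. Then $p_\alpha q\approx0.371$, so the first inequality in (28) holds too. In this model, a common constant-probability policy can therefore stabilize 56 plants, and none can stabilize 57.

## 6 Conclusions

Under Bianchi's assumption and with nondegenerate Gaussian noise, we have found the best constant in the delay-ratio test of [1] for plants with $\rho(A)>1$. The spectral radius limits how often an event may be lost. The larger constant $\vartheta(A)$ limits how slowly the delay distribution may decay. Together they give the exact stability region of the constant-probability policy.

Theorem 3.1 does not decide every policy whose ratios oscillate across $\vartheta(A)$ or approach it from below. We have also not proved the ratio test for the coupled network, where Theorem 4.3 gives conditions on the thresholds instead. Both questions remain open.

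## Appendix A: The First Cycle

**Lemma A.1.** *Under Assumption 2.1, for any law of $x_0$, we have $m'_d\le Cm_d$ for all $d$.*

**Proof.** It suffices to consider $d\ge2$. Define
$$G_d(y)=\int\prod_{i=2}^d\psi_i(y_i)\,\phi(y_i-Ay_{i-1})\,dy_2\cdots dy_d,\qquad y_1=y.$$
Then
$$m_d=\mathbf E[\psi_1(W_1)G_d(W_1)],\qquad m_d'=\mathbf E[\psi_1(x_0)G_d(x_0)].$$
Expanding the product and applying Prékopa's theorem shows that $G_d$ is a finite sum of even log-concave functions. It is therefore largest at the origin, and $m_d'\le G_d(0)$.

For a lower bound on $m_d$, put $\kappa(y)=\exp\big(-\frac12(Ay)^T\Sigma^{-1}Ay\big)$. Then
$$\phi(y_2-Ay)=\kappa(y)\,\phi(y_2)\exp\big((Ay)^T\Sigma^{-1}y_2\big).$$
Apart from this last exponential, the integrand of $G_d(y)$ is even in $(y_2,\dots,y_d)$. The exponential may thus be replaced by a hyperbolic cosine, which is at least one. This gives $G_d(y)\ge\kappa(y)G_d(0)$. Consequently,
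$$m_d\ge\mathbf E[\psi_1(W_1)\kappa(W_1)]\,G_d(0)\ge c\,m_d',$$
where $c>0$ because $\Delta_1>0$. ∎
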